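# The Cost of Harmonic Ordering

Claude

*Autonomous unpublished manuscript*

*Constraint Demotion learns a total ranking of $N$ constraints with at most $N(N-1)/2$ errors, whereas a vote among rankings needs only $O(N\log N)$. This article traces the difference to harmonic ordering itself. Let a deterministic learner hypothesize any ordering whatever of violation profiles. In the worst case over targets and tableaux, it makes $N(N-1)/2$ errors if constraints can assess up to $N-1$ marks. For large $N$, it makes at least $N^2/64$ errors even if every constraint is binary. The article also measures what is gained by giving up ordering. On two-candidate tableaux, deterministic learners that compare candidates through terms involving at most $d$ constraints each have optimal error bound $N^2/d^3+N$, up to logarithmic factors.*

*Keywords:* Optimality Theory, Constraint Demotion, Harmonic Grammar, mistake bounds, transitivity

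How much could a learner gain by entertaining grammars that Universal Grammar forbids? Tesar and Smolensky (1998; henceforth, T&S) take one step in this direction. Their targets are total rankings, but their learner evaluates candidates with stratified hierarchies, pooling the marks within each stratum, and they suggest that the larger space helps (T&S: sec. 4.1). Further steps are easy to imagine. Constraints could be weighted or conjoined, or Harmony could be an arbitrary function of a candidate's marks. To my knowledge, it has not been asked whether any enlargement of this kind can improve on the quadratic data complexity of Constraint Demotion.

The main result of this article is that none can, for deterministic learners in the worst case. All of these hypotheses put the possible patterns of violation in an order, and that property alone forces quadratically many errors. It does so even when no constraint assesses more than one mark, and even with unlimited time and memory. A second result concerns learners that compare two candidates directly, without placing them on a common scale. Their error bound falls with the cube of the number of constraints allowed to interact, up to logarithmic factors, until it is nearly linear.

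Section 1 defines the two kinds of learner. Sections 2 and 3 state the results and explain their sources. Section 4 discusses earlier work and the limits of the results, and section 5 concludes. The proofs are in the appendix.

## 1 Learners and Their Hypotheses

### 1.1 The Learning Problem

There are $N\ge2$ constraints, each assessing between $0$ and $K-1$ marks, where $K\ge 2$. When $K=2$ the constraints are *binary*. The *profile* of a candidate is its vector of violation counts, and a *tableau* is a finite set of profiles. The target is a total ranking. It prefers $a$ to $b$ if $a$ has fewer marks on the highest-ranked constraint that distinguishes them (Prince and Smolensky 1993).

The learner receives tableaux one at a time, predicts the winner of each, and is then told the answer. As in T&S, there is no hidden structure. Learners are deterministic, and their time and memory are unrestricted. The *error bound* of a learner is the largest number of errors it makes, over all targets and all sequences of tableaux. Like the bound of T&S, it is thus independent of any particular Gen and Con.

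### 1.2 Two Kinds of Hypothesis

The first kind of learner retains the idea of harmonic ordering and nothing else.

(1) *Ordering learners*

Before each tableau, an ordering learner holds a relation $\succ$ on profiles that has no cycles. It errs unless the winner stands in this relation to every other profile in the tableau. $M_{\rm ord}(N,K)$ is the least error bound of such a learner.

Total rankings and pooled strata are hypotheses of this kind. So are the weightings of Harmonic Grammar (Legendre, Miyata, and Smolensky 1990), with or without conjoined constraints. So is every other real-valued function of the profile.

The second kind of learner works with the result of Mark Cancellation. Two distinct profiles determine a nonzero *comparison* $x\in\{-1,0,+1\}^N$. The entry $x_i$ is $+1$ if constraint $i$ favors the first profile, $-1$ if it favors the second, and $0$ otherwise. A ranking $\sigma$ returns the verdict $\sigma(x)$, the highest-ranked nonzero entry. A real function has *order $d$* if it is a sum of terms that each depend on at most $d$ coordinates. It is *odd* if $p(-x)=-p(x)$.

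(2) *Comparative learners*

A comparative learner of order $d$ receives two-candidate tableaux. Before each, it holds an odd function $p$ of order $d$. If $x$ is the comparison with the winner listed first, it errs when $p(x)\le0$. $M_{\rm cmp}(N,d)$ is the least error bound of such a learner.

Oddness says only that the prediction does not depend on which candidate is listed first. The value of $K$ will not matter, since every comparison arises from binary profiles. A typical term of order 2 is $x_1^2x_2$, which consults constraint 2 provided that constraint 1 is not indifferent. Such terms can produce cyclic preferences.

## 2 Learning with a Harmonic Ordering

### 2.1 The Basic Idea

Consider the profiles in (3), which form a Condorcet cycle.

(3) *A cycle of three profiles*

| | $C_1$ | $C_2$ | $C_3$ |
|---|---|---|---|
| $a$ | | \* | \*\* |
| $b$ | \* | \*\* | |
| $c$ | \*\* | | \* |

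A ranking prefers $a$ to $b$ unless $C_3$ is on top. It prefers $b$ to $c$ unless $C_2$ is on top, and $c$ to $a$ unless $C_1$ is on top. No ordering has all three preferences. A teacher can therefore always present one that the learner lacks, and the resulting error excludes just one constraint from the top position.

With $N$ constraints and counts up to $N-1$, the same device forces $N-1$ errors before the top constraint is found. These errors reveal nothing about the ranking of the others, so the process can start again.

### 2.2 Binary Constraints

Binary constraints cannot count in this way. One can replace each constraint by about $\log N$ binary ones, read as a numeral, but that yields only about $N^2/\log^2N$ errors. The difficulty is to recover the missing factor.

The solution is recursive. The constraints are divided into groups, each containing a counter and a smaller copy of the whole teaching problem. The counters advance together but overflow at different times. When a counter overflows, the carry moves its own copy one step along that copy's cycle. Each error then advances only one copy, and any group that has not finished could still be the top-ranked one.

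When the last group finishes, it is declared to be on top. That accounts for all the errors committed in the other groups, whose constraints can be used afresh. The counters are an overhead, but they can be made so short, relative to the copies, that their total cost over all levels of the recursion is a constant factor.

### 2.3 Data Complexity

(4) *Theorem: Error bounds for ordering learners*

a. $M_{\rm ord}(N,K)\le N(N-1)/2$, with equality whenever $K\ge N$.

b. For all sufficiently large $N$ and every $K\ge2$, $M_{\rm ord}(N,K)\ge N^2/64$.

c. There is an absolute constant $C$ such that, for every $K\ge2$,
$$\liminf_{N\to\infty}\frac{M_{\rm ord}(N,K)}{N^2}\ \ge\ \frac12-\frac{C}{\sqrt K}.$$

The lower bounds use only two-candidate tableaux.

The upper bound in (4a) is that of T&S, with the repair of Boersma (2009): the learner evaluates candidates with a total refinement of its hierarchy. Thus total rankings are exactly optimal among all orderings when $K\ge N$, and they are optimal within a constant factor for every $K$. When $K$ is a large constant, that factor is close to 1.

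## 3 Learning without a Harmonic Ordering

Riggle (2008) shows that a learner makes fewer than $N\log_2N$ errors if it predicts the candidate chosen by the most rankings consistent with the data. This is the halving method (Littlestone 1988). By (4b), that learner, and every other deterministic learner with a subquadratic bound, must for large $N$ sometimes hold cyclic preferences.

How complicated must those preferences be? Riggle's vote involves all the constraints at once. The next theorem shows what can be achieved when only $d$ may interact.

(5) *Theorem: Error bounds for comparative learners*

There are absolute constants $c,C>0$ such that, for all $N\ge2$ and $d\ge1$,
$$c\left(\frac{N^2}{d^3\log N}+N\log N\right)\ \le\ M_{\rm cmp}(N,d)\ \le\ C\left(\frac{N^2\log N}{d^3}+N\log N\right).$$
For $d=1$, $M_{\rm cmp}(N,1)=\Theta(N^2)$.

Order $N^{1/3}$ is therefore enough to match halving within a constant factor. For any fixed $\delta>0$, order $N^{1/3-\delta}$ is not enough to come within logarithmic factors of it.

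The cube has two sources. A function of order about $d$ can approximate the verdict of a list of $d^2$ constraints. It can also be made conditional on $d$ chosen constraints being non-indifferent. Each such condition brings a further fraction of about $d^2/N$ of the consistent rankings within reach of the approximation. The learner can thus poll a fraction of about $d^3/N$ of them, and each error eliminates a constant share of those polled.

The lower bound has the same two factors. Groups of about $d^2\log N$ constraints replace the counters of section 2.2, and each error advances at most $d$ groups.

## 4 Issues and Earlier Work

### 4.1 Larger Hypothesis Spaces

For a learner confined to total rankings, a quadratic lower bound is easy: tell it repeatedly that its highest remaining constraint is not the highest. That argument fails once constraints can gang up, since no single constraint need outweigh the rest.

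Magri (2016) shows that particular reweighting rules for Harmonic Grammar can be far slower than Constraint Demotion. Theorem (4) applies to every deterministic rule and to every Harmony function. Maass and Turán (1994) prove a quadratic lower bound for learning threshold functions, but their targets are arbitrary weightings and their bound holds for all learners. No such bound is possible with only $N!$ targets.

Theorem (4) concerns the hypothesis used to choose outputs. It leaves intact the value of strata as the learner's internal record, which is how the learner in (4a) uses them.

### 4.2 Related Work in Learning Theory

A ranking is a decision list over comparisons, and quadratic upper bounds for decision lists are classical (see Simon 1995). Forcing errors with examples that each exclude few targets is the method of Angluin (1990). Hanneke, Livni, and Moran (2021) study in general what is gained by predicting with votes.

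The closest work on transitivity is Alon, Moran, and Moran 2026. They show that an arbitrary order on $n$ items can be learned with $O(n\log n)$ truthful counterexamples using only orders as hypotheses. In that setting, transitivity costs only a constant factor. They use a Condorcet cycle to show that it becomes costly when counterexamples may be false. For orders induced by $D$ linear features and truthful data, they prove bounds of $O(D^2\log n)$ and $\Omega(D\log n)$. Theorem (4) settles the case of lexicographic orders, where transitivity costs a factor of order $N/\log N$ on truthful data. The cycle in section 2.1 is the classical one; the new device is the recursion that handles bounded counts without logarithmic loss.

The proof of (5) borrows several tools from the theory of polynomial thresholds.

- Combining a decision tree with polynomial approximation follows Klivans and Servedio (2004), using an observation of Blum (1992). Lemma (13) is a variant of the approximation of decision lists in Klivans and Servedio 2006.
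- Lemma (16) uses the symmetrization of Minsky and Papert (1969) and interpolation points like those of Špalek (2008).
- Lemma (17) is a dual form of an argument of Beigel (1994); compare Thaler 2016.
- Hardness for a near-unanimous vote among copies of a hard function appears in Bouland et al. 2017.

I know of no earlier result giving the tradeoff in (5).

### 4.3 Limits of the Results

The lower bounds are worst-case statements. They hold, for example, in the system that has an input for every pair of profiles. A linguistically motivated Gen and Con may be easier. The learner behind the upper bound in (5) consults all consistent rankings and is not claimed to be computationally efficient.

Determinism cannot simply be dropped. A learner that draws a fresh consistent ranking uniformly at each trial errs with probability equal to the fraction of rankings that the trial eliminates. On any fixed sequence it therefore makes at most $\ln N!$ errors in expectation (compare Riggle 2010).

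Some stochastic grammars are covered nonetheless. A maximum entropy grammar (Goldwater and Johnson 2003) errs with probability at least $1/2$ on a pair whose winner does not have the higher Harmony. If its weights are determined by the data, it makes at least half the number of errors given by the lower bounds in (4), in expectation.

The best constant in (4b) remains open, as does the gap of at most $O(\log^2N)$ in (5).

## 5 Summary and Conclusions

The quadratic bound of Constraint Demotion is the worst-case cost, for a deterministic learner, of judging candidates by one ordering of their violation profiles. Pooling, weighting, and conjoining constraints cannot change its order of growth, even for binary constraints. Fewer errors are possible if the learner accepts cyclic preferences on the way to the target. For comparative learners, the saving is cubic in the order of constraint interaction, up to logarithmic factors, until the halving bound is reached.

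## Appendix: Proofs

Sections A.1 and A.2 prove (4). Sections A.3 and A.4 prove the two halves of (5). In the lower bounds the teacher chooses data adaptively and names the target at the end. Since the learner is deterministic, this yields a fixed target and a fixed sequence on which the same errors occur.

### A.1 Drills

Fix $K\ge2$.

(6) **Def.** A *list* is a sequence of distinct constraints. It *accounts for* a pair of profiles $(a,b)$ if they differ on some listed constraint and $a$ has fewer marks on the first such constraint. A *cycle* is a sequence of profiles $a_0,\dots,a_P$ with $P\geq1$ and $a_P=a_0$. Its *steps* are the pairs $(a_s,a_{s+1})$.

(7) **Def.** An *$(n,\ell,T)$-drill* is a strategy for playing $T$ rounds on $n$ constraints. In each round it displays a cycle, which may depend on the earlier rounds, and an opponent picks one step. For every sequence of picks, some list of $\ell$ constraints must account for all $T$ picked steps.

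When a drill is played on a subset of the constraints, the others assess no marks.

(8) **Lemma** If an $(n,\ell,T)$-drill exists with $n\le N$, then $M_{\rm ord}(N,K)\ge T$.

*Proof* The learner's relation has no cycles, so each displayed cycle has a step $(a,b)$ for which $a\succ b$ fails. Pick that step, and present the tableau $\{a,b\}$ with winner $a$. The learner errs in every round. Any ranking that begins with the final list is consistent with all the data. ∎

(9) **Lemma** For $2\le m\le K$, there is an $(m,1,m-1)$-drill.

*Proof* Initially all $m$ constraints are *survivors*. When $u\ge2$ survive, number them $0,\dots,u-1$. For $s=0,\dots,u$, let $a_s$ have $(s+i)\bmod u$ marks on survivor $i$ and no other marks. In each step, exactly one survivor falls from $u-1$ marks to $0$, and every other survivor rises by one. Remove the survivor that falls in the picked step. After $m-1$ rounds one survivor is left, and it rose in every picked step. ∎

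(10) **Lemma** (Series) An $(n,\ell,T)$-drill and an $(n',\ell',T')$-drill yield a $(\max(n,\ell+n'),\ \ell+\ell',\ T+T')$-drill. In particular, $t$ repetitions of the first yield an $(n+(t-1)\ell,\ t\ell,\ tT)$-drill.

*Proof* Play the first drill and fix its list. Play the second on $n'$ constraints outside that list, and concatenate the two lists. The first list accounts for the first $T$ steps. Its constraints assess no marks in the later steps, for which the second list accounts. The last claim follows by induction. ∎

(11) **Lemma** (Parallel) If an $(n,\ell,T)$-drill exists and $1\le m\le K^r$, then an $(m(n+r),\ \ell+r,\ mT)$-drill exists.

*Proof* Form $m$ groups. In each group, $n$ constraints host a private copy of the given drill. The other $r$ form a *counter*, read as a base-$K$ numeral. A group is *open* while its copy has played fewer than $T$ rounds.

Suppose $u\ge1$ groups are open, and number them $0,\dots,u-1$. Let $a^i_0,\dots,a^i_{P_i}$ be the cycle that copy $i$ is due to display, with subscripts read modulo $P_i$. Put $P=u\prod_iP_i$. For $s=0,\dots,P$, define the profile $b_s$ as follows.

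- The copy in open group $i$ has profile $a^i_{\lfloor(s+i)/u\rfloor}$.
- The counter in open group $i$ has value $(s+i)\bmod u$.
- Closed groups have no marks.

Then $b_P=b_0$. Display this cycle.

In the step $(b_s,b_{s+1})$, exactly one open group $i$ has $s+i+1\equiv0\pmod u$. Its copy takes one step along its own cycle. In every other open group, the copy is unchanged and the counter increases by one. When $(b_s,b_{s+1})$ is picked, record the step taken by copy $i$ as that copy's next pick. Each round advances exactly one copy, so all groups are closed after exactly $mT$ rounds.

The group that closes last was open in every round. Take the list supplied by its copy, followed by its counter with the most significant digit first. If a picked step advanced this copy, the first part of the list accounts for it. Otherwise the copy was unchanged and the counter increased, so the second part accounts for it. ∎

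### A.2 The Quadratic Bound

The *rate* of an $(n,\ell,T)$-drill is $T/(n\ell)$.

(12) **Lemma** There are $(n_k,\ell_k,T_k)$-drills, for $k\ge0$, with rates $\rho_k$ such that:

a. $\ell_k\ge K^{k(k+1)/2}$, and $\log n_k=O(k^2)$ as $k\to\infty$ with $K$ fixed;

b. $\inf_k\rho_k\ge1-O(K^{-1/2})$, with an absolute implied constant;

c. if $K=2$, then $\inf_{k\ge3}\rho_k>1/32$.

*Proof* Put $t=\lceil\sqrt K\rceil$. Repeating the $(K,1,K-1)$-drill $t$ times gives
$$(n_0,\ell_0,T_0)=(K+t-1,\ t,\ t(K-1)),\qquad \rho_0=\frac{K-1}{K+t-1}.$$
For $k\ge1$, apply (11) to the preceding drill with $r=2k$ and $m=K^{2k}$. Then repeat the result $K^k$ times using (10). This gives
$$n_k=K^{2k}(n_{k-1}+2k)+(K^k-1)(\ell_{k-1}+2k),$$
$$\ell_k=K^k(\ell_{k-1}+2k),\qquad T_k=K^{3k}T_{k-1}.$$
Thus $\ell_k\ge\sqrt K\,K^{k(k+1)/2}$. Since $\ell_{k-1}\le n_{k-1}$, we also have
$$n_k\le K^{2k}(n_{k-1}+2k)(1+K^{-k}).$$
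These inequalities prove (a). They also give
$$\frac{\rho_k}{\rho_{k-1}}\ \ge\ \left(1+\frac{2k}{\ell_{k-1}}\right)^{-2}(1+K^{-k})^{-1}\ \ge\ \exp\left(-\frac{4k}{\ell_{k-1}}-K^{-k}\right).$$
The sum of $4k/\ell_{k-1}+K^{-k}$ over $k\ge1$ is $O(K^{-1/2})$, and $\rho_0=1-O(K^{-1/2})$. This proves (b).

For $K=2$, the first four triples are
$$(3,2,2),\quad(24,8,16),\quad(484,48,1024),\quad(31738,432,524288),$$
so $\rho_3>0.038$. The series $\sum_{k\ge4}4k/\ell_{k-1}$ begins with $1/27$, and each later term is less than $1/12$ of its predecessor. Its sum is therefore below $1/24$. Also $\sum_{k\ge4}2^{-k}=1/8$. Hence, for all $k\ge3$,
$$\rho_k>0.038\,e^{-1/6}>0.038\cdot\tfrac56>\tfrac1{32}.\qquad∎$$

**Proof of (4)** For the upper bound, I use T&S's theorem (65). It states that, for data from a total ranking, Constraint Demotion started with all constraints in one stratum encounters at most $N(N-1)/2$ pairs that cause a demotion.

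Let the hypothesis be any total refinement of the current hierarchy. After an error, pair the winner with the profile that the refinement chose. The highest constraint distinguishing them in the refinement favors the loser. In the hierarchy, it is therefore not dominated by any constraint favoring the winner, and it is demoted. So there are at most $N(N-1)/2$ errors.

If $K\ge N$, put the drills of (9) in series for $m=N,N-1,\dots,2$. The result is an $(N,N-1,N(N-1)/2)$-drill, and (8) completes the proof of (4a).

Now fix $K$ and let $N\to\infty$. Let $k$ be the largest index with $n_k\le\sqrt N$, and put $r=\lceil\log_KN\rceil$. Then $k\to\infty$. Since $N<n_{k+1}^2$, (12a) gives $r=O(k^2)=o(\ell_k)$. Put
$$b=n_k+r=(1+o(1))n_k,\qquad g=\ell_k+r=(1+o(1))\ell_k.$$

Play the following drills in series. While $R\ge b$ constraints remain unlisted, play the drill obtained from (11) with $m=\lfloor R/b\rfloor$ copies of the $k$th drill. This is allowed because $m\le K^r$. It lasts $mT_k$ rounds and lists $g$ more constraints. The total number of rounds is at least
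$$T_k\sum_{i=0}^{\lfloor N/g\rfloor}\left(\frac{N-ig}{b}-1\right)\ \ge\ T_k\left(\frac{N^2}{2bg}-\frac Ng-1\right)=(1-o(1))\,\frac{\rho_kN^2}{2},$$
where the last equality uses $g\le b=O(\sqrt N)$.

By (8) and (12b), this proves (4c). By (12c), it proves (4b) for $K=2$. Binary data are also available for every larger $K$, so (4b) holds in general. ∎

### A.3 Comparative Learners: The Upper Bound

(13) **Lemma** Let $v,t$ be positive integers with $v^2\ge4t$. For every list of at most $t$ constraints, there is an odd function $f$ of order $2v-1$ with this property: whenever some listed entry of $x$ is nonzero, $f(x)$ is within $1/9$ of the first such entry.

*Proof* The function $(\sin v\phi/(v\sin\phi))^4$ is a polynomial $Q$ of degree $2v-2$ in $y=t\sin^2\phi$. It satisfies $Q(0)=1$ and
$$0\le Q(y)\le\frac{t^2}{v^4y^2}\le\frac1{16y^2}\qquad(0<y\le t).$$
For the list $i_1,\dots,i_s$, put
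$$f(x)=\sum_{e=1}^s x_{i_e}\,Q\big(x_{i_1}^2+\dots+x_{i_{e-1}}^2\big).$$
This function is odd and has order $2v-1$. The first nonzero entry contributes its own value. The later ones contribute $\pm Q(1),\pm Q(2),\dots$, whose total magnitude is at most $\pi^2/96<1/9$. ∎

(14) **Lemma** Let $V$ be a nonempty set of rankings. Let $j,v,t$ be positive integers with $t\le N$ and $v^2\ge4t$, and put $\theta=1-(1-t/N)^j$. There is an odd $p$ of order $j+2v-1$ such that, for every comparison $x$ with $p(x)\le0$, at least $\frac49\theta|V|$ members of $V$ have $\sigma(x)=-1$.

*Proof* We build a decision tree whose tests ask whether an entry of $x$ is nonzero. At a node, let $A$ be the set of constraints found nonzero and $I$ the set found zero. The *head* of $\sigma$ at that node is the list of its $t$ highest constraints outside $I$, or all of them if fewer remain. Call $\sigma$ *settled* if its head meets $A$ or contains every constraint outside $I$.

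If $\sigma$ is settled and a comparison $x$ reaches the node, then $\sigma(x)$ is the first nonzero entry in the head. A settled ranking remains settled at both children.

Make the node a leaf if $|A|=j$ or all of $V$ is settled. Otherwise, each unsettled head consists of $t$ constraints outside $A\cup I$. Some such constraint $i$ therefore belongs to at least a fraction $t/N$ of the unsettled heads. Test $x_i$. On the nonzero branch, the number of unsettled rankings is multiplied by at most $1-t/N$. The tree is finite, since no constraint is tested twice on a path. At every leaf, at least $\theta|V|$ rankings are settled.

At a leaf, let $q$ be the sum, over the settled rankings, of the functions (13) for their heads. Suppose $x$ reaches the leaf and $q(x)\le0$. If $n_+$ and $n_-$ count the settled rankings with verdicts $+1$ and $-1$, then $\frac89n_+\le\frac{10}9n_-$. Hence
$$n_-\ge\tfrac49(n_++n_-)\ge\tfrac49\theta|V|.$$

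It remains to find $p$ that is positive on every comparison at which the $q$ of its leaf is positive. At a leaf, take $p=q$. At a node testing $x_i$, take
$$p=\Lambda\,x_i^2\,p_{\rm nonzero}+p_{\rm zero},$$
where the two functions on the right belong to its children. There are finitely many comparisons, so a sufficiently large $\Lambda$ preserves the required property for those reaching the node. By induction, $p$ is odd and has order $j-|A|+2v-1$. The function at the root proves the lemma. ∎

**Proof of the upper bounds in (5)** A total ranking is represented by the order-1 function that gives the entry of its $i$th constraint weight $2^{-i}$. So $M_{\rm cmp}(N,d)\le N(N-1)/2$ by the proof of (4a). This suffices for $d<8$.

For $d\ge8$, put
$$j=\lfloor d/2\rfloor,\qquad v=\lfloor d/4\rfloor,\qquad t=\min(N,\lfloor v^2/4\rfloor).$$
Then $j+2v-1\le d$ and
$$\theta\ge1-e^{-jt/N}=\Omega\big(\min(1,d^3/N)\big).$$
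Let the learner use (14), with $V$ the set of rankings consistent with the data so far. Each error removes at least a fraction $4\theta/9$ of $V$, and the target is never removed. The number of errors is at most $9\ln(N!)/(4\theta)$, which gives the stated bound. ∎

### A.4 Comparative Learners: The Lower Bound

Fix $d$ and put $h=9d^2$. All measures below are nonnegative and finitely supported. Write $\mu[\varphi]$ for the integral of $\varphi$, $|\mu|$ for total mass, and $\overline\mu$ for the image of $\mu$ under $x\mapsto-x$. The symbol $\delta_z$ denotes unit mass at $z$.

(15) **Def.** A measure $\mu$ on vectors with entries in $\{-1,0,+1\}$ is *balanced* if $\mu[\varphi]=0$ for every odd $\varphi$ of order $d$.

An odd function of order $d$ is a sum of odd terms on at most $d$ coordinates each. So $\mu$ is balanced exactly when each of its marginals on at most $d$ coordinates is invariant under negation. In particular, products of balanced measures are balanced.

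(16) **Lemma** There are measures $\alpha,\beta$ on $\{0,1\}^h\setminus\{0\}$, with $|\alpha|\le1/2$ and $|\beta|\le3/2$, such that $\varphi(0)=\beta[\varphi]-\alpha[\varphi]$ for every $\varphi$ of order $d$.

*Proof* The average of $\varphi$ over vectors with exactly $y$ ones is a polynomial $g(y)$ of degree at most $d$. Interpolate at $y_0=1$ and $y_i=9i^2$ for $1\le i\le d$. This gives
$$g(0)=\sum_i\lambda_i\,g(y_i),\qquad\lambda_i=\prod_{e\ne i}\frac{y_e}{y_e-y_i}.$$
Here $\sum_i\lambda_i=1$ and $\lambda_0>0$. For $i\ge1$,
$$|\lambda_i|=\frac1{9i^2-1}\cdot\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le\frac1{4i^2}.$$
The negative coefficients therefore have total magnitude at most $\pi^2/24<1/2$. Spread mass $|\lambda_i|$ uniformly over the vectors with $y_i$ ones. Assign it to $\beta$ if $\lambda_i>0$ and to $\alpha$ otherwise. ∎

(17) **Lemma** If $G+B$ is balanced, then so is the following measure, which has $h$ additional coordinates:
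$$\delta_0\otimes G+\beta\otimes B+\overline{\alpha\otimes B}.$$

*Proof* Let $\varphi(y,z)$ be odd and of order $d$. Using oddness, and then (16) for each fixed $z$, its integral is
$$G[\varphi(0,\cdot)]+(\beta\otimes B)[\varphi]-(\alpha\otimes B)[\varphi]=(G+B)[\varphi(0,\cdot)].$$
This is zero, because $\varphi(0,\cdot)$ is odd and of order $d$. ∎

Put $L=\lceil\log_2N\rceil$ and $H=Lh$. A *unit* consists of $H+h$ disjoint *pairs* of constraints and a *tail* of $H+1$ constraints. It has at most $6H$ constraints in all. The pairs have a fixed order, and all of them precede the tail, which also has a fixed order. The order within each pair is left open.

(18) **Lemma** There is an $\varepsilon\le2/N$ with the following property. For any $h$ chosen pairs of a unit, there are probability measures $F$ and $U$ on the unit's entries such that:

a. $(1-\varepsilon)F+\varepsilon U$ is balanced;

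b. under $F$, all pairs are zero, and the tail has a nonzero entry, the first of which is $+1$;

c. under $U$, some pair is nonzero, and every nonzero pair is a chosen pair with entries $(+1,-1)$ or $(-1,+1)$.

*Proof* Start with one tail constraint and the measures $G=\delta_{+1}$ and $B=\delta_{-1}$. Their sum is balanced. Repeat the following operation $L$ times: add $h$ constraints above the existing tail, and replace $(G,B)$ by
$$\big(\delta_0\otimes G+\beta\otimes B,\ \ \overline{\alpha\otimes B}\big).$$
By (17), the sum remains balanced. The first nonzero entry under $G$ is always $+1$. At the end, $|G|\ge1$ and $|B|\le2^{-L}$.

Apply (17) once more, writing each new coordinate $y_e$ as the entries $(y_e,-y_e)$ of the $e$th chosen pair. Set the other pairs to zero. This substitution preserves balance, since it commutes with negation and does not increase order.

Let $F$ be the normalization of $\delta_0\otimes G$, and let $U$ be the normalization of $\beta\otimes B+\overline{\alpha\otimes B}$. Let $\varepsilon$ be the latter's share of the total mass. Then $\varepsilon\le2\cdot2^{-L}\le2/N$, and $\varepsilon$ does not depend on which pairs were chosen. ∎

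(19) **Lemma** If $\varepsilon m\le1$, there is a random subset $S$ of $\{1,\dots,m\}$ that always has at most $d$ members and has this property: on any set of at most $d$ indices, it is distributed as if each index were included independently with probability $\varepsilon$.

*Proof* Use truncated inclusion–exclusion. For $|S|\le d$, put
$$\pi(S)=\sum_{R\supseteq S,\ |R|\le d}(-1)^{|R|-|S|}\varepsilon^{|R|}=\varepsilon^{|S|}\sum_{e=0}^{d-|S|}(-1)^e\binom{m-|S|}{e}\varepsilon^e.$$
The terms alternate in sign and do not increase in magnitude, so $\pi(S)\ge0$. Möbius inversion gives $\sum_{S\supseteq R}\pi(S)=\varepsilon^{|R|}$ whenever $|R|\le d$. The case $R=\emptyset$ shows that $\pi$ is a probability distribution. The other cases determine the required marginals. ∎

**Proof of the lower bounds in (5)** The term $N\log N$ is the usual sorting bound. Insert the constraints into an order one at a time by binary search, presenting each comparison with the outcome opposite to the learner's prediction. The $i$th constraint forces at least $\lfloor\log_2i\rfloor$ errors.

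If $N<6H$, then $N^2/(d^3\log N)=O(N)$, and the sorting bound suffices. Otherwise form $m=\lfloor N/(6H)\rfloor\ge N/(12H)$ disjoint units. Note that $\varepsilon m\le1$.

Teaching proceeds in $m$ phases, and one unit is *retired* after each. Consider a phase that begins with $u$ unretired units. At its start, all their pairs are declared *unfixed*. A unit is *open* while fewer than $H$ of its pairs have been fixed in this phase. The phase lasts $\lceil uH/d\rceil$ rounds.

In a round, choose $h$ unfixed pairs in each open unit, and take the measures of (18). Draw a set $S$ of open units by (19). Given $S$, draw the entries of the open units independently, from $U$ for those in $S$ and from $F$ for the rest. Set all other entries of $x$ to zero.

Any $d$ coordinates meet at most $d$ units. On those units, $x$ has the same distribution as under the product of the balanced measures $(1-\varepsilon)F+\varepsilon U$. The distribution of $x$ is therefore balanced, and the learner's hypothesis $p$ has expectation zero. Hence some outcome $(S,x)$ of positive probability has $p(x)\le0$.

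Present this $x$ with the first candidate as winner, so that the learner errs. In each unit of $S$, fix the internal order of the first nonzero pair so that its $+1$ entry comes first.

A round fixes at most $d$ pairs, so fewer than $uH$ have been fixed before the last round. Some unit is therefore open in the last round, and hence in every round of the phase. Retire it, ordering its unfixed pairs arbitrarily. In every round of the phase, this unit had a nonzero entry, and its first nonzero entry was $+1$. This follows from (18b) when the unit was outside $S$, and from the fixing of a pair when it was in $S$.

Finally, rank the units in order of retirement, above all remaining constraints. The comparisons of each phase are zero on units retired earlier, and they are decided correctly by the unit retired at the end of that phase. So this ranking is consistent with all the data. The number of errors is at least
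$$\sum_{u=1}^m\frac{uH}d\ \ge\ \frac{m^2H}{2d}\ \ge\ \frac{N^2}{288\,Hd}=\frac{N^2}{2592\,d^3\lceil\log_2N\rceil}.$$
Together with the sorting bound, this proves the general lower bound.

For $d=1$, an odd hypothesis has the form $p(x)=\sum_iw_ix_i$. On binary profiles $a,b$, the comparison is $b-a$, so $p$ orders profiles by their weighted marks. Theorem (4b) then gives $M_{\rm cmp}(N,1)=\Omega(N^2)$. ∎
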